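# Unique Equilibrium Cycles for Seller Competition with Exponential Demand: Set Prices, and Platform Prices under Margin Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ sellers who offer commissions for the $M$ positions of a platform's menu, where $2\le M<N$. Customers follow a cascade click model with exponential demand, and the $M$-th strongest seller is strictly stronger than the next. Walunj, Kavitha, Nair and Agarwal proposed a $\mu$-connected equilibrium cycle ($\mu$-EC) for this market when prices are set in advance. When the platform chooses the prices, their analysis applies to the approximation in which the exploration probability $\gamma$ is small.

We show that their set need not be minimal, and that the definition needs a repair at boundary profiles. With the repaired definition, we prove that the set-price game has exactly one $\mu$-EC. We give it in closed form for arbitrary price sensitivities and arbitrary strictly decreasing position weights.

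We also prove existence and uniqueness in the exact game with platform pricing, for any $\gamma\in(0,1]$ at which two explicit conditions on the sellers' margins hold. Every fixed market satisfies both for small $\gamma$. With equal price sensitivities they reduce to a lower bound on the margin of the $(M+1)$-th seller. Finally, the platform's optimal order is independent of $\gamma$ when the price cap does not bind, a fact previously observed numerically.

## 1. Introduction

A platform that ranks products by the revenue they bring invites sellers to bid for visibility. A seller gains a position by slightly exceeding a rival's commission. Once commissions are high, it does better to retreat to a cheap position further down. Commissions therefore keep moving, and a natural prediction is the range in which each of them moves.

Walunj, Kavitha, Nair and Agarwal [1] model this with two games:

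1. In the *order and pricing (OP) game*, the platform chooses the menu and the prices.
2. In the *order at set-prices (OS) game*, it chooses only the menu.

Their main theorem [1, Theorem 3] states that a certain product of intervals is a $\mu$-EC of a "unified" game. Under exponential demand, that game equals the OS game and approximates the OP game for small $\gamma$. The theorem does not address uniqueness. Its proof ranks sellers by commission, which matches the platform's rule only for equal price sensitivities. Cycles in the exact OP game are supported there by simulation alone.

The exact game is harder because every price depends on the commissions further down the menu. A seller's utility changes with its rivals' offers even when the order stays fixed, and it need not decrease in the seller's own offer.

We assume exponential demand, a non-binding price cap, and a strict gap between the $M$-th and $(M+1)$-th sellers. Our contributions are as follows.

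- *Exact platform policy.* For every $\gamma\in(0,1]$, the platform sorts sellers by commission divided by price sensitivity (Theorem 1).
- *The cycle of the exact OP game.* Under two margin conditions (Assumption 1), this game has a $\mu$-EC in the repaired sense of Definition 1 (Theorem 2). The conditions cover the market simulated in [1] at $\gamma=0.7$. Unlike in the approximation, the $(M+1)$-th seller joins the bidding if its cost is positive.
- *Uniqueness.* In the OS game, and in the OP game under Assumption 1, every stable set contains the cycle. Hence there is no other $\mu$-EC.
- *Exact thresholds.* For the OS game we obtain a closed form, valid for all price sensitivities and all strictly decreasing position weights. The resulting set can be strictly smaller than the one in [1]. For distinct strengths, it is also the intersection of all sets that are stable under the definition printed in [1] (Proposition 1).

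### Literature review

The closest work is [1]. We take from it the model, the dynamic program, the solution concept, and the plan of proving minimality first at left endpoints and then at right endpoints. Equilibrium cycles were introduced in [2] and are related to the curb sets of Basu and Weibull [3].

After rescaling, the OS game is a generalized first-price position auction. Edelman and Ostrovsky [4] documented gradual overbidding followed by collapse in such auctions. Zhang and Feng [5] derived this pattern in a dynamic model, in the spirit of the Edgeworth cycles of Maskin and Tirole [6]. The idea that escalation stops where a bidder is indifferent to retreating comes from this literature. Kolumbus and Nisan [7] study Nash equilibrium and learning with two bidders and two slots.

For fixed prices, Kempe and Mahdian [8] obtain the optimal cascade order by exchanging adjacent items. Theorem 1 also uses an exchange, but the prices are re-optimized after it. Ba, Mendelson and Zhu [9] study joint ranking and pricing with forward-looking customers, where the best order does depend on patience.

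Section 2 describes the model and Section 3 solves the platform's problem. Section 4 contains the main theorem and Section 5 concludes. Proofs are in the appendices.

## 2. Problem description

### 2.1 Platform-seller interaction and customer behaviour

Seller $i\in\{1,\dots,N\}$ has production cost $c_i\ge0$ and offers the platform a fraction $\delta_i\in[0,1]$ of its sale price. The platform displays $M$ items in order, with $2\le M<N$. A customer who reaches item $i$ at price $p$ buys it with probability $e^{-\alpha_ip}$. Otherwise she moves to the next item with probability $\gamma\in(0,1]$. The platform maximizes its expected commission and breaks ties uniformly.

We use the variables

$$A_i=1/\alpha_i,\qquad b_i=\delta_i/\alpha_i\in[0,A_i],\qquad v_i=A_i-c_i,$$

and call $b_i$ the *bid*. The margin $\eta_i=1-c_i\alpha_i$ of [1] equals $\alpha_iv_i$. Throughout,

$$v_1\ge\dots\ge v_M>v_{M+1}\ge\dots\ge v_N>0,\qquad r:=v_{M+1}.$$

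Sellers $1,\dots,M$ are *strong* and the others are *weak*.

### 2.2 Game formulations

In both games the platform will display the $M$ highest bids $s_1\ge\dots\ge s_M$. Write $W^i_k(s)$ for the expected profit of seller $i$ in position $k$. Its utility is the average of this profit over the tie-breaking, with zero for positions off the menu.

A *fixed-weight game* has

$$W_k^i(s)=\theta_k(v_i-s_k),\qquad \theta_1>\dots>\theta_M>0. \tag{1}$$

The OS game, which is the unified game of [1], is the case $\theta_k=e^{-1}\tilde\gamma^{k-1}$ with $\tilde\gamma=\gamma(1-e^{-1})$.

In the *OP game* the platform also chooses prices in $[0,p^{\max}]$. We compute $W^i_k$ for this game next.

## 3. Platform optimization: OP game

For $z\ge0$ let

$$f(z)=(1+z)e^{-1-z},\qquad g(z)=\gamma(1-e^{-1-z}),\qquad \psi(z)=z+e^{-1-z}.$$

Put $\zeta_0=0$, $\zeta_{n+1}=\gamma\psi(\zeta_n)$ and $\zeta=\zeta_{M-1}$. As in [1], the price cap is large. Precisely, we assume $p^{\max}\ge(1+\zeta)\max_iA_i$.

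**Theorem 1 (Optimal menu).** *Let $\gamma\in(0,1]$ and suppose that at least $M$ bids are positive. The optimal menus are exactly those listing $M$ highest bids in non-increasing order. Seller $i$ in position $k$ is priced at $A_i(1+z_k)$, where*

$$z_M=0,\qquad z_k=\gamma\,\frac{s_{k+1}}{s_k}\,\psi(z_{k+1})\in[0,\zeta]. \tag{2}$$

Thus, in the OP game,

$$W^i_k(s)=f(z_k)\Big(A_i-s_k-\frac{c_i}{1+z_k}\Big)\prod_{j<k}g(z_j). \tag{3}$$

The platform's behaviour with fewer than $M$ positive bids plays no role below.

The *markup* $z_k$ attains $\zeta$ at the top of a menu of equal bids. So seller $i$ breaks even at bid $v_i$ in the last position, but can profit at bids up to $\bar v_i$ in the first. Here we define

$$\bar v_i=A_i-\frac{c_i}{1+\zeta},\qquad \bar r=\max_{j>M}\bar v_j,\qquad \sigma=\frac{\zeta}{1-e^{-1-\zeta}}-\frac{\zeta(1-\zeta)}{1+\zeta}.$$

**Assumption 1.**

- (a) $\bar v_i>\bar r$ for every strong seller $i$.
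- (b) $\alpha_ir>\sigma/(1+\sigma)$, equivalently $r>\sigma(A_i-r)$, for every seller $i$.

Part (a) says that the same $M$ sellers lead under both break-even bids. It is automatic if all $\alpha_i$ are equal or all $c_i$ are equal. Part (b) says that the commission needed to match the bid $r$ is not too small. In any fixed market both parts hold for small $\gamma$, because $\zeta\to0$.

In a fixed-weight game we set $\zeta=\sigma=0$. Then $\bar v_i=v_i$ and Assumption 1 holds automatically.

## 4. Seller games: cyclic equilibria

### 4.1 $\mu$-connected equilibrium cycle

A product $F=\prod_iF_i$ is *admissible* if each $F_i\subset[0,A_i]$ is a finite union of closed intervals and points, $F_i$ has positive length for strong $i$, and $v_j\in F_j$ for weak $j$. These are the sets allowed by the measure in [1], which is Lebesgue for strong sellers and Dirac at $v_j$ for weak ones.

Weak sellers may now use intervals. We therefore take $\mu_j$ to be the average of that Dirac measure and the uniform distribution on $[0,A_j]$. For strong sellers $\mu_i$ is uniform, and $\mu=\prod_i\mu_i$.

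Seller $i$ is *priced out* at $b_{-i}$ if no bid gives it positive utility. It is *confined* to $F_i$ at $b_{-i}$ in either of two cases:

- it is priced out and $v_i\in F_i$;
- it is not priced out, and every bid outside $F_i$ is strictly worse than some bid in $F_i$.

An *$\epsilon$-best response* is a bid whose utility is within $\epsilon$ of the supremum.

**Definition 1 ($\mu$-EC).** An admissible set $F$ is a $\mu$-EC if it has the following properties.

1. **Stability.**
   - (S1) Every seller $i$ is confined at $\mu_{-i}$-almost every $b_{-i}\in F_{-i}$.
   - (S2) If $i$ is not confined at $b_{-i}\in F_{-i}$, there is $\epsilon>0$ such that, for every $\epsilon$-best response $y\notin F_i$, all other sellers are confined throughout $\{y\}\times F_{-i}$.
2. **Unrest.** At every $b\in F$, some confined seller $i$ has a strictly better bid in $F_i$.
3. **Minimality.** No proper admissible subset has both properties.

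Apart from the measure, this departs from the text of [1] in three ways.

- Priced-out sellers need no strict preference. The proof in [1] uses the same convention.
- The better inside bid may depend on the outside bid, as it also does in that proof.
- (S2) replaces the ban on external tails. It counts only exits by unconfined sellers, and it forbids a second exit even after intervening moves inside $F$.

Section 4.3 shows why a repair is needed and what the printed definition gives.

### 4.2 Unequal sellers: the unique equilibrium cycle

Fix a seller $i$ and let $q_1\ge\dots\ge q_M$ be the $M$ highest rival bids. Its profit from matching $q_k$ and taking position $k$ is

$$w^i_k(q)=W_k^i(q_1,\dots,q_{k-1},q_k,q_k,\dots,q_{M-1}).$$

For $k=M$ the argument is $q$ itself. Position $k$ is *optimal* if $w_k^i(q)=\max_mw_m^i(q)>0$, and $q_k$ is then a *target*.

Let $t\in[r,\infty]^N$ be a vector of ceilings. Seller $i$ is *eager at $x$ under $t$* if there are rival bids $b_l\in[r,t_l]$ with $q_1=x$ at which position 1 is its only optimal position. We call such bids a *witness*. Let $\tau_i(t)$ be the supremum of the levels at which $i$ is eager.

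The ceilings of the cycle are found by removing the strong sellers one at a time.

1. Start with $t^M_i=\infty$ for strong $i$ and $t^M_j=\max(r,\bar v_j)$ for weak $j$.
2. For $n=M,\dots,2$, let $i_n$ minimize $\tau_i(t^n)$ among the $n$ sellers with infinite ceiling. Lower its ceiling to $\tau_{i_n}(t^n)$, and call the new vector $t^{n-1}$.
3. Give the remaining seller $i_1$ the ceiling of $i_2$. Call the final vector $t$.

Define $E^*=\prod_iE^*_i$ by

$$E^*_i=\begin{cases}[r,t_i]&\text{if } i\le M,\\ \{v_i\}\cup[r,\bar v_i]&\text{if } i>M\text{ and }\bar v_i>r,\\ \{v_i\}&\text{otherwise.}\end{cases}$$

**Theorem 2 (Unequal sellers, unique $\mu$-EC).** *Consider any fixed-weight game, or the exact OP game with $\gamma\in(0,1]$ under Assumption 1. Every stable admissible set contains $E^*$, and $E^*$ is the unique $\mu$-EC in the sense of Definition 1.*

*In a fixed-weight game, $E^*_j=\{v_j\}$ for $j>M$, and the ceilings are*

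$$t_{M+1}=r,\qquad t_k=\min_{k\le m\le M}\Big\{v_k-\frac{\theta_m}{\theta_1}(v_k-t_{m+1})\Big\}\quad(2\le k\le M),\qquad t_1=t_2. \tag{4}$$

The commissions of seller $i$ thus range over $\alpha_iE_i^*$. Formula (4) reflects that seller $k$ can always secure position $m\ge k$, or better, by just exceeding $t_{m+1}$. It stops bidding for the top as soon as any one of these retreats is as good.

In the OP game, seller $M+1$ has a non-degenerate interval whenever $c_{M+1}>0$. The markups near the top of the menu let it profit at commissions above $\eta_{M+1}$.

**Remark 1.** Assumption 1(b) cannot simply be dropped. Fix $\gamma$ and take $M=2$, zero costs and $(A_1,A_2,A_3)=(A,2,1)$. Against $b_2\in[1,2]$ and $b_3=1$, any bid $b_1\le2$ earns at most $A\max\{f(\gamma/(2e)),g(\zeta)/e\}$. This maximum is a constant below $1/e$, whereas the bid $\sqrt A$ earns $(1/e-o(1))A$. For large $A$, no set of the form $[1,t_2]^2\times\{1\}$ with $t_2\le 2$ is stable.

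### 4.3 Comparison with the printed definition

Call an admissible set *literally stable* if, with the measure of [1], each strong seller $i$ satisfies the two conditions printed there:

- At almost every $b_{-i}$, a single bid in $F_i$ strictly beats all bids outside $F_i$.
- From a profile where this fails, there is no external tail for small $\epsilon$. A tail consists of two consecutive moves by different sellers, each an improving $\epsilon$-best response outside the mover's set.

*Literal unrest* asks that, at each profile, some seller has an improving inside bid that beats all its outside bids.

**Proposition 1.** *Consider a fixed-weight game with $v_1>\dots>v_{M+1}$. Let $E^d$ be $E^*$ with the ceilings of sellers 1 and 2 raised by $d$.*

1. *Every literally stable set contains $E^*$.*
2. *For all small $d>0$, the set $E^d$ is literally stable and has literal unrest.*
3. *$E^*$ is not literally stable.*

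So $E^*$ is the intersection of all literally stable sets. For $M=2$ and equal $\alpha_i$ it is the set proposed in [1], and part 3 shows that a repair is needed even then.

For $M\ge3$ the thresholds of [1] use a maximum where (4) has a minimum. Take $M=3$, $\alpha_i=1$, $\tilde\gamma=1/2$ and $\eta=(0.9,0.8,0.4,0.2)$. The two sets are

$$[0.2,0.65]^2\times[0.2,0.35]\times\{0.2\}\ \text{ in [1]},\qquad E^*=[0.2,0.575]^2\times[0.2,0.35]\times\{0.2\}.$$

The first strictly contains $E^d$ for small $d$. It is therefore not minimal under either definition.

### 4.4 Numerical examples

*Equal price sensitivities.* Assumption 1 becomes $\eta_{M+1}>\sigma/(1+\sigma)$. Since $\zeta$ lies below the root of $z=\gamma\psi(z)$, the following margins suffice for every $M$.

| $\gamma$ at most | 0.1 | 0.4 | 0.7 |
|---|---|---|---|
| $\zeta$ below | 0.04 | 0.201 | 0.514 |
| sufficient $\eta_{M+1}$ | 0.03 | 0.14 | 0.34 |

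*The five-seller market of [1].* Here $M=3$, $\min_i\alpha_i=0.1$ and, after sorting, $v\approx(8.5,3.81,3.74,3.17,2.36)$. At $\gamma=0.7$ we have

$$\zeta\approx0.379,\qquad \frac{\sigma}{1+\sigma}\approx0.252<0.317\approx\min_i\alpha_ir,\qquad \bar r\approx3.44<v_3.$$

Theorem 2 therefore applies. The fourth strongest seller bids throughout $[3.17,3.44]$, approximately.

## 5. Conclusions

With the repaired definition, the set-price game has a single equilibrium cycle, given by (4). Under Assumption 1 the exact OP game also has a single cycle, and weak sellers can take part in it. Its ceilings are values of finite-dimensional optimization problems rather than closed forms. We have not classified the OP game outside Assumption 1, and we make no claim about the convergence of particular adjustment dynamics.

## Appendix A. Proofs related to Section 3

**Proof of Theorem 1.** First drop the price cap. Consider an item with bid $b>0$ followed by items worth $V\ge0$ to the platform. With $x=\alpha p$, the optimal revenue is

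$$T_b(V)=\max_{x\ge0}\{bxe^{-x}+\gamma(1-e^{-x})V\}=\gamma V+\phi_b(\gamma V)=b\,\psi(\gamma V/b),$$

where $\phi_b(w)=be^{-1-w/b}$. The unique maximizer is $x=1+\gamma V/b$. For $b=0$ the supremum is $T_0(V)=\gamma V$.

The value $T_b(V)$ increases strictly in both $b$ and $V$, so an optimal menu uses $M$ highest bids. To determine their order, it suffices to prove

$$T_a(T_bV)>T_b(T_aV)\qquad\text{for } a>b>0.$$

Put $w=\gamma V$, $P=\phi_a(w)$ and $Q=\phi_b(w)$. Since $\partial_b\phi_b(w)=f(w/b)\in(0,1/e]$, we have $0<P-Q\le(a-b)/e$. By homogeneity,

$$T_a(T_bV)-T_b(T_aV)=\gamma\,G(1/\gamma),\qquad G(y)=\phi_{ya}(w+Q)-\phi_{yb}(w+P)-(P-Q).$$

As $f$ is decreasing,

$$G'(y)=af\Big(\frac{w+Q}{ya}\Big)-bf\Big(\frac{w+P}{yb}\Big)>0.$$

It is therefore enough to show $G(1)>0$. Now

$$G(1)=Q(1-e^{-P/b})-P(1-e^{-Q/a})=\frac{PQ}{a}\Big[\int_1^{a/b}e^{-yP/a}dy-\int_0^1\big(e^{-yQ/a}-e^{-yP/a}\big)dy\Big].$$

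Let $d=1-b/a\in(0,1)$. Since $a/b\ge1+d$ and $P/a\le1/e$, the first integral is at least $de^{-2/e}$. The second is at most $(P-Q)/(2a)\le d/(2e)$. Hence $G(1)>0$.

For a sorted menu put $V_{M+1}=0$, $V_k=T_{s_k}(V_{k+1})$ and $z_k=\gamma V_{k+1}/s_k$. This gives the recursion (2), and induction gives $z_k\le\zeta_{M-k}\le\zeta$. The uncapped optimum thus respects the cap. ∎

## Appendix B. Proofs related to Section 4

We omit the seller's index when it is clear, and write $\wedge$ for the coordinatewise minimum.

### B.1 Structure of the utilities

**Lemma 1.** *In the games of Theorem 2, the following hold for all $s_1\ge\dots\ge s_M>0$.*

- **(H1)** *$W_k$ is continuous. It is positive if $s_k<v_i$, non-negative if $s_k=v_i$, and non-positive if $s_k\ge\bar v_i$. Also $W_M(s)<0$ if $s_M>v_i$, and $W_1(x,\dots,x)>0$ if $x<\bar v_i$.*
- **(H2)** *If $s_k=s_{k+1}$ and $W_{k+1}(s)\ge0$, then $W_k(s)>W_{k+1}(s)$, unless $s_k=v_i$ and both vanish.*
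- **(H3)** *If $s_k\ge r$ and $W_k(s)\ge0$, then $\partial W_k/\partial s_k<0$.*
- **(H4)** *Let $q_M\ge r$ and let $k$ be optimal at $q$. If $r\le x\le q_k$ and $(k,x)\ne(1,q_1)$, then 1 is the only optimal position at $q\wedge x$.*

**Proof.** For fixed weights, (H1)–(H3) are immediate. For (H4), note that

$$\theta_1(v_i-x)>\theta_k(v_i-q_k)\ge\theta_m(v_i-q_m).$$

This handles the positions with $q_m<x$, and (H2) handles the rest.

For the OP game, (H1) follows from (2) and (3). We prove the other properties in turn.

*A one-step inequality.* The function $\gamma\psi(z)-z$ is decreasing and is positive at each $\zeta_n$. So $z':=\gamma\psi(z)>z$ for $z\in[0,\zeta]$.

Put $X=1+z$, $p=e^{-X}$ and $u=p/X\le1/e$. We have $1+z'\le X+p$, and $y/(e^y-1)$ is decreasing. Moreover $e^p-p\le1+0.6p^2\le1+u/4$, because $p^2=Xp\,u\le u/e$. Therefore

$$\frac{f(z')}{g(z')f(z)}\ge\frac{X+p}{(e^{X+p}-1)Xp}=\frac{1+u}{e^p-p}\ge\frac{1+u}{1+u/4}>1+\frac{2u}{3}. \tag{5}$$

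If also $z\ge\gamma/e$, then $\gamma X/z\le1+e$, so $z'/z=\gamma+\gamma p/z\le1+4u$. Since $(1+4u)^{1/6}\le1+2u/3$, we obtain

$$g(z')\,(z'/z)^{1/6}<f(z')/f(z)\qquad(\gamma/e\le z\le\zeta). \tag{6}$$

*Proof of (H2).* At a tie, $z_k=\gamma\psi(z_{k+1})>z_{k+1}$. Apply (5) to (3). The bracket in (3) is non-decreasing in $z$, and strictly increasing if $c_i>0$. If $c_i=0$, it vanishes only at $s_k=v_i$. This gives (H2).

*Elasticities.* Define

$$\omega(z)=\frac{z\psi'(z)}{\psi(z)}=1-\frac{f(z)}{\psi(z)},\qquad \lambda(z)=\frac{zg'(z)}{g(z)}=\frac{z}{e^{1+z}-1},$$

$$\kappa(z)=\frac{\lambda(z)}{1-\omega(z)}=z\Big(\frac1{1-e^{-1-z}}-\frac1{1+z}\Big).$$

We use three facts about these functions.

- $\omega$ is increasing, with values in $[0,1)$.
- $\kappa$ is increasing, since its bracket has derivative $X^{-2}-(2\sinh(X/2))^{-2}>0$ at $X=1+z$.
- $\lambda\le1/6$, by the tangent bound $e^{1+z}\ge6z+6(2-\ln6)>6z+1$.

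Direct calculation gives $\kappa(z)\omega(z)=z^2/(1+z)$. With $\bar\kappa=\kappa(\zeta)$, we have $\sigma=\bar\kappa+\zeta^2/(1+\zeta)$.

Along a path of sorted menus, let $u_j$ and $y_j$ be the derivatives of $\ln V_j$ and $\ln s_j$. Then $u_M=y_M$, and for $j<M$,

$$(\ln z_j)'=u_{j+1}-y_j,\qquad u_j=\omega(z_j)u_{j+1}+(1-\omega(z_j))y_j,\qquad (\ln g(z_j))'=\kappa(z_j)(u_{j+1}-u_j). \tag{7}$$

Write $h(b,z)=f(z)D$, where $D=A_i-b-c_i/(1+z)$. Then

$$b\,\partial_bh=-bf(z),\qquad -z\,\partial_zh\le\kappa(z)\omega(z)f(z)D. \tag{8}$$

*Proof of (H3).* Vary $\ln s_k$ alone at unit speed. By (7), $0\le u_1\le\dots\le u_k=1-\omega(z_k)$. Telescoping gives

$$\sum_{j<k}(\ln g(z_j))'\le\bar\kappa(1-\omega(z_k)).$$

Since $0\le D\le A_i-r$, (8) and Assumption 1(b) yield

$$s_k\frac{\partial W_k}{\partial s_k}\le(\bar\kappa D-s_k)\,f(z_k)\prod_{j<k}g(z_j)<0.$$

*Proof of (H4) when $k=1$.* Follow $q\wedge y$ as $y$ falls from $q_1$ to $x$, and differentiate piecewise in $\ln y$. In each menu concerned, only an initial block of bids moves. So (7) gives $1\ge u_1\ge u_2\ge\dots\ge0$.

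As long as $w_1>0$, (8) and Assumption 1(b) give

$$(\ln w_1)'\le-\frac{r}{A_i-r}+\frac{\zeta^2}{1+\zeta}<-\bar\kappa.$$

In particular, $w_1$ stays positive as $y$ falls.

If $q_m<x$, the seller's own bid and markup in $w_m$ stay fixed, and so does the sign of $w_m$. When that sign is positive, (7) gives $(\ln w_m)'\ge-\bar\kappa$. Thus $w_1/w_m$, which starts at or above 1, increases strictly as $y$ falls. Positions $m\ge2$ with $q_m\ge x$ are handled by (H2).

*Proof of (H4) when $k>1$.* By the previous case we may assume $x=q_k$. Since $w_k(q\wedge x)>0$, (H2) shows that $w_1(q\wedge x)$ is positive and beats every other position $m$ with $q_m\ge x$. It remains to treat $m>k$ with $q_m<x$ and $w_m(q)>0$.

Put $n=k-1$. Let $Y_0\ge x/e$ be the platform's value of the list $(q_k,\dots,q_{M-1})$, and set

$$Y_j=T_x^{\,j}(Y_0),\qquad \xi_j=\gamma Y_j/x.$$

Then $\xi_j=\gamma\psi(\xi_{j-1})$ and $\gamma/e\le\xi_0<\dots<\xi_n\le\zeta$.

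Let $R(Y)=\prod_{j\le n}g(z_j)$ be the probability of reaching position $k$ when the bids above it are $q_1,\dots,q_n$ and $V_k=Y$. Let $\bar R(Y)$ be the same probability with those bids replaced by $x$. Both are increasing in $Y$, and $\bar R(Y_1)=\prod_{j=1}^ng(\xi_j)$.

For fixed $Y$, the replacement weakly raises each of $z_1,\dots,z_n$, by (2). Hence

$$\frac{d\ln R}{d\ln Y}=\sum_{j=1}^n\lambda(z_j)\prod_{l=j+1}^n\omega(z_l)\le\frac16\sum_{j=1}^n\frac{d\ln T_x^{\,n-j}(Y)}{d\ln Y}.$$

Integrating from $Y_0$ to $Y_1$ and telescoping gives

$$R(Y_1)/R(Y_0)\le(\xi_n/\xi_0)^{1/6}. \tag{9}$$

When the seller takes position $k$, we have $V_k=Y_1$ and $w_k(q)=R(Y_1)h(x,\xi_0)$.

When it takes position $m$, the list from position $k$ on is $(q_k,\dots,q_m,q_m,\dots,q_{M-1})$. This list is entrywise at most $(q_k,q_k,\dots,q_{M-1})$, and its first $M-k$ entries dominate $(q_k,\dots,q_{M-1})$. So its value $Y$ lies in $[Y_0,Y_1]$. For a common factor $K>0$,

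$$w_m(q)=R(Y)K,\qquad w_m(q\wedge x)=\bar R(Y)K.$$

Optimality of $k$ and (9) give $K\le h(x,\xi_0)(\xi_n/\xi_0)^{1/6}$. Using (6),

$$w_m(q\wedge x)\le h(x,\xi_0)\prod_{j=1}^ng(\xi_j)\Big(\frac{\xi_j}{\xi_{j-1}}\Big)^{1/6}<h(x,\xi_0)\frac{f(\xi_n)}{f(\xi_0)}\le h(x,\xi_n)=w_1(q\wedge x).\qquad∎$$

### B.2 Best responses and ceilings

For admissible $F$, let $F_i^+$ be the set of $x$ such that $[x,x+\varrho]\subset F_i$ for some $\varrho>0$. If $x\notin F_i^+$, then $F_i$ misses some interval $(x,x+\varrho)$.

**Lemma 2.** *Fix a seller $i$ and rival bids with $q_M>0$.*

1. *A bid with positive utility is not a best response if it is tied with a rival or exceeds $r$. Neither is a bid above $\max(r,v_i)$ that is displayed with positive probability.*
2. *Let $q_M\ge r$. The seller is priced out exactly when it has no target. Otherwise it has no best response, and its utility tends to the supremum as its bid decreases to any target. For each $\varrho>0$ and all small $\epsilon$, every $\epsilon$-best response lies in $(x,x+\varrho)$ for some target $x$.*
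3. *Let $q_M\ge r$ and suppose the seller is not priced out. It is confined exactly when some target lies in $F_i^+$. If none does, its supremum over $F_i$ is below its overall supremum.*

**Proof.** Suppose a bid $y$ is tied and the best position it may receive is $k\le M$. Its utility is an average of at least two terms $W_k(s),W_{k+1}(s),\dots$, with zeros beyond $M$. If some term is positive, (H2) makes the first term, $w_k(q)$, strictly the largest. Bids slightly above $y$ earn nearly $w_k(q)$, and they are feasible because $y<\bar v_i\le A_i$.

Suppose instead that $y>r$ is untied, takes position $k$, and has non-negative utility. By (H3), utility rises strictly as $y$ falls towards $\max(r,q_k)$.

These observations prove the first claim of part 1. For the second, a bid with negative utility is beaten by the bid 0. The only remaining case is a tie in which all terms vanish. If the tie includes position $M$, this contradicts (H1). Otherwise it contradicts (H2).

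If $q_M\ge r$, the same observations show that every positive utility is strictly below some $w_k(q)$. By (H2), an optimal $k$ has $k=1$ or $q_{k-1}>q_k$, so $w_k(q)$ is approached as $y\downarrow q_k$. There are finitely many tied bids, and between them utility decreases strictly wherever it is positive. This proves part 2, and part 3 follows. ∎

If sellers $1,\dots,M+1$ bid at least $r$, then changing a weak seller's bid from $r$ to $v_j$, or back, changes nobody's vector $q$. We use this identification from now on. In particular, a weak seller who bids $r$ in a witness is placed at its atom $v_j$.

**Lemma 3.**

1. *Suppose that, at rival bids allowed by a vector of ceilings, seller $i$ has targets and all are at least $x\ge r$. Then $i$ is eager at $x$ under those ceilings.*
2. *If $i$ is eager at $x$ and rival $l$ has ceiling at least $x$, then some witness has $b_l=x$.*
3. *We have $\bar r<t_{i_M}\le\dots\le t_{i_2}=t_{i_1}$, and $t_i\le\bar v_i$ for strong $i$. For $n\ge2$, seller $i_n$ is not eager at $t_{i_n}$ under $t^n$. Every seller $i$ is eager under $t$ at every $x\in[r,t_i)$.*

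**Proof.** In part 1, either the given bids are already a witness, or (H4) applies. For part 2, exchange the bid of $l$ with that of a rival bidding $x$. This respects the ceilings and preserves $q$.

For part 3, let $n\ge2$ and $t_i^n=\infty$. By (H1) and (H2), seller $i$ is eager at $r$ and at no level $x\ge\bar v_i$. Its eager levels form an interval, by part 1. This interval has no largest element, by part 2 and continuity, since another ceiling is infinite. So it equals $[r,\tau_i(t^n))$.

Under $t^M$, there are $M$ rivals who can all bid $\bar r$. Assumption 1(a), (H1) and (H2) then give $\tau_i(t^M)>\bar r$.

Eagerness at $x$ depends only on the ceilings truncated at $x$. Hence imposing the ceiling $t_{i_n}$ leaves the remaining sellers eager at all lower levels. This gives the ordering of the ceilings, and the last claim for strong sellers. For a weak seller $j$ and $r\le x<\bar v_j$, placing all strong sellers at $x$ gives a witness. ∎

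### B.3 Proof of Theorem 2

#### Proving the stability property

Consider any profile with $b_{i_1}\ge r$ and $b_l\in E_l^*$ for $l\ne i_1$. Every seller faces $q_M\ge r$.

A weak seller $j$ has $v_j\in E^*_j$, and its targets lie in $[r,\bar v_j)$ by (H1). So it is confined.

A strong seller $i$ faces $q_M\le\bar r$, because it has only $M-1$ strong rivals. If it is priced out, then $r<v_i\le q_M\le\bar r<t_i$. So $v_i\in E_i^*$ and it is confined.

Suppose $i=i_n$ with $n\ge2$ is not priced out. The rival bids are allowed by $t^n$. By Lemma 3(1) and 3(3), some target is below $t_i$, so $i$ is confined.

Thus all sellers except $i_1$ are confined, whatever bid $b_{i_1}\ge r$ is made. If $i_1$ is not confined, it is not priced out, so its $\epsilon$-best responses are at least $r$ for small $\epsilon$. This proves (S2).

Finally, $i_1$ is confined unless a rival bids exactly $t_{i_1}$. This is a null event, since $t_{i_1}>r$ is not an atom. This proves (S1).

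#### Proving the unrest property

Let $b\in E^*$. A confined seller who is not playing a best response has a better bid in its own set. (If it is priced out, $v_i$ is such a bid.) It therefore suffices to find a seller other than $i_1$ who is not playing a best response.

If $i_2$ is not priced out, it is such a seller by Lemma 2(2). Otherwise it faces $q_M\ge v_{i_2}$, so the highest weak bid satisfies $b_j\ge v_{i_2}>r\ge v_j$.

If $j$ is displayed with positive probability, Lemma 2(1) applies to $j$. If not, all strong sellers bid above $b_j$. Then $i_2$ is displayed at a bid above $v_{i_2}$, and Lemma 2(1) applies to $i_2$.

#### Proving minimality and uniqueness

Let $F$ be any stable admissible set. We show $E^*\subset F$. This makes $E^*$ minimal, and it forces every $\mu$-EC to equal $E^*$. In Steps 1 and 2, each weak seller $j$ bids $v_j$. Strong sellers then face $q_M\le r$ and are never priced out.

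**Step 1: every strong seller has an interval above $r$.** Let $S$ be the set of strong $l$ for which $F_l\cap(r,A_l]$ is finite.

Suppose $S=\{i\}$. With positive probability all other strong sellers bid above $r$. The targets of $i$ are then at least $r$, hence outside $F_i^+$. This contradicts (S1).

Suppose $|S|\ge2$. For $l\in S$ put $\ell_l=\max(F_l\cap[0,r])>0$. A seller $l\in S$ facing $q_M\in[\ell_l,r]$ is not confined. Indeed, its bids below $q_M$ earn zero, and $F_l$ has only finitely many other points. Each of these is tied or exceeds $r$, so none is a best response, by Lemma 2(1).

Let $i,j\in S$ have the two smallest values, with $\ell_i\le\ell_j$. Put each $l\in S$ at $\ell_l$ and the other strong sellers above $r$. Seller $i$ faces $q_M\in[\ell_j,r]$, so it is not confined. For small $\epsilon$, its $\epsilon$-best responses lie outside $F_i$ and are at least $\ell_j$. After any of them, $j$ faces $q_M\in[\ell_j,r]$ and is not confined. This contradicts (S2), so $S$ is empty.

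**Step 2: $r\in F_i^+$ for every strong $i$.** Suppose the set $S$ of strong sellers with $r\notin F_l^+$ is non-empty. By Step 1, $m_l:=\sup F_l^+>r$. Let $m=\min_{l\in S}m_l$.

Choose $\varrho>0$ so that $[r,r+\varrho)$ misses $F_l^+$ for $l\in S$ and lies in $F_l$ for the other strong sellers. Put

$$Z=[r,r+\varrho)\cup[m,\infty).$$

If $i\in S$ has $m_i=m$, then $F_i^+$ misses $Z$. So $i$ is not confined whenever the other strong sellers bid in $Z$.

If $i$ is the only minimizer, this event has positive measure, contradicting (S1). Otherwise let $j$ be a second minimizer. Put each $l\in S$ at $m_l$ and the other strong sellers at $r$. Seller $i$ is not confined, and for small $\epsilon$ its $\epsilon$-best responses lie in $Z\setminus F_i$. After any of them, $j$ is not confined. This contradicts (S2).

**Step 3: the intervals reach the ceilings.** For every seller put $a_l=\min\{x\ge r:x\notin F_l^+\}$. By Step 2, $a_l>r$ for strong $l$. It remains to show $a_l\ge t_l$ for all $l$.

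Suppose not. Among the sellers with $a_l<t_l$, choose $i$ with the smallest value $x=a_i$. Then $a_l\ge\min(x,t_l)$ for all $l$, so every witness at level $x$ under $t$ uses only bids in the sets $F_l$.

Choose $j\in\{i_1,i_2\}\setminus\{i\}$, so that $t_j>x$. By Lemma 3, seller $i$ has a witness $b$ at level $x$ with $b_j=x$. Likewise $j$ has a witness $b'$ at level $x$ with $b_i'=x$.

*Case $a_j>x$.* Move $b_j$ slightly above $x$. Keep the weak sellers who are at their atoms there, and vary every other rival's bid slightly within $[r,a_l]$. These profiles have positive measure. By continuity, position 1 remains the only optimal position of $i$. Its target is just above $x$, hence outside $F_i^+$. This contradicts (S1).

*Case $a_j=x$.* At $b$, the only target of $i$ is $x\notin F_i^+$, so $i$ is not confined. For any $\epsilon$, a bid $y$ sufficiently close above $x$ is an $\epsilon$-best response outside $F_i$. Replace $b'_i$ by $y$. By continuity, the only target of $j$ is now $y\notin F_j^+$. This contradicts (S2).

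Together with $v_j\in F_j$ for weak $j$, this proves $E^*\subset F$.

#### The ceilings for fixed weights

Suppose sellers $M,\dots,n+1$ have been removed, and let $i\le n$. With $q_1=x$ fixed, raising the other rival bids leaves $w_1$ unchanged and weakly lowers every other $w_m$. So $i$ is eager at $x$ exactly when $t^n\wedge x$ is a witness.

At that profile, $q_m=x$ for $m<n$ and $q_m=\min(x,t_{m+1})$ for $m\ge n$. The condition is therefore

$$\theta_1(v_i-x)>\theta_m(v_i-t_{m+1})\qquad\text{for all } n\le m\le M.$$

Here the case $m=M$ forces $x<v_i$, and then the inequalities with $t_{m+1}\ge x$ hold automatically. The resulting bound on $x$ increases strictly with $v_i$. We may thus take $i_n=n$, which gives (4). ∎

### B.4 Proof of Proposition 1

Since the values are distinct, (4) gives $t_2>t_3>\dots>t_{M+1}$.

*Part 1.* The literal almost-everywhere condition implies confinement almost everywhere. For fixed weights, Steps 1–3 use only profiles with the weak sellers at their atoms, so the measure of [1] suffices.

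The two exits in Steps 1 and 2 are consecutive. They are also consecutive in Step 3, where we may take $b=b'=t\wedge x$. Each exit is a strict improvement, because the mover's supremum over its own set is below its overall supremum. Every violation of (S2) found there thus gives an external tail for every $\epsilon$, and the proof applies unchanged.

*Part 2.* Take a profile in $E^d$. If a strong seller $l\ge2$ has a target at or above $t_l$, then $q_1=t_l$. Otherwise (H4) would make it eager at $t_l$ under $t^l$. Seller 1 has no rival above its own ceiling. Consequently:

$(*)$ A strong seller $l$ has a target at or above its ceiling in $E^d$ only if $l\ne2$ and $q_1$ equals that ceiling.

When all targets are below the ceiling, Lemma 2(2) provides one inside bid that beats all outside bids. By $(*)$, this holds almost everywhere for each strong seller. It holds everywhere for seller 2, who never has a best response, so literal unrest follows.

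Suppose tails from some $b\in E^d$ exist as $\epsilon\to0$. Pass to a subsequence with fixed movers $i$ and $j$. Both are strong, since weak sellers cannot improve while the strong ones bid at least $r$. By $(*)$, $i\ne2$, and its new bid tends to its ceiling $x$, which is also its highest rival bid. The limit profile $b^0=(x,b_{-i})$ lies in $E^d$.

The new bid $y$ of seller $j$ exceeds its ceiling and earns at most $\theta_k(v_j-y)$ for some $k$ with $q_k\le y$. Along a further subsequence, $y$ therefore converges to a target of $j$ at $b^0$. By $(*)$, $j\ne2$ and its ceiling is also $x$. This is impossible, because sellers $1,3,\dots,M$ have distinct ceilings.

*Part 3.* Put each strong seller at its ceiling. Since $v_1>v_2$, the only target of seller 1 is $t_2$, so none of its inside bids beats all outside bids. Let it move to $t_2+\varrho$.

Seller 2 now earns $\theta_2(v_2-t_2)$, and by (4) its supremum is $\theta_1(v_2-t_2)$. For any $\epsilon$ and small enough $\varrho$, the bid $t_2+2\varrho$ is an improving $\epsilon$-best response, and so was the move of seller 1. This is an external tail. ∎
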